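# An Exact Passivity Test for Nash Equilibrium Learning With Fading-Memory Payoffs and Side Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which payoff mechanisms with fading memory make a large population learn Nash equilibria under every well-behaved, strictly $\delta$-passive learning rule. The guarantee is required to hold from all initial conditions, and to survive the addition of one unrelated binary choice with an arbitrary fixed reward. It holds if and only if the payoff $p$ is such that $p+\theta\dot p$ is counterclockwise dissipative for some $\theta\in[0,\infty]$, where $\theta=\infty$ stands for $\delta$-antipassivity. Otherwise, for every large reward, some rule in the class has a stable limit cycle on which about half of the agents use strictly dominated strategies. For stable linear mechanisms the test is a Popov inequality, and with at least six strategies constant payoff offsets can replace the binary choice. We also determine which first-order modifications, with positive static gain, of continuously differentiable potential games pass the test.

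## I. Introduction

Evolutionary dynamics describe how a large population revises its strategies in response to payoffs [2]. The agents' learning rule is rarely known, so one looks for payoff mechanisms under which a whole class of rules reaches the Nash equilibria.

Two passivity notions supply such mechanisms. The first, $\delta$-antipassivity, extends contractive games [3]–[6]. The second, counterclockwise dissipativity (CCW), extends potential games [7]–[9]. Hankins, Certório, Jeng and Martins [1] used the two together to cover first-order modifications of CCW mechanisms. All of these conditions are sufficient, and they leave open how much further the class can be enlarged. The converse results in [10]–[12] address a different question, namely what a learning rule must satisfy to be stable against a class of payoffs.

We show that the combination introduced in [1] is exhaustive in the following sense. Take a nonlinear mechanism with fading memory, and offer the agents an additional yes-or-no choice with a fixed reward. Theorem 1 states that all well-behaved, strictly $\delta$-passive rules learn, for all rewards and initial conditions, exactly when the mechanism is CCW, an exponential smoothing of a CCW map, or $\delta$-antipassive. Corollaries 1 and 2 make the test explicit for linear mechanisms and for first-order modifications of potential games. The additional choice cannot be omitted in general (Remark 2).

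Sufficiency is a rearrangement of the argument in [1], and our contribution is necessity. A time-sharing argument, like the one behind the lossless S-procedure [13], first produces a harmful periodic input. The main difficulty is to make this input an attracting orbit of an actual learning rule. That rule must be memoryless, locally Lipschitz, well-behaved and $\delta$-passive for all states and payoffs. Our rule is tailored to the mechanism, so we make no claim that any particular standard rule fails.

**Notation:** A prime denotes the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. The probability simplex in $\mathbb R^n$, $n\ge2$, is $\mathbb X$, and its relative interior is $\mathbb X^\circ$. The orthogonal projection onto $\mathbb{TX}:=\{v\mid\sum_iv_i=0\}$ is $\Pi$. Gradients are taken in $\mathbb{TX}$, and smooth means $C^\infty$.

## II. Framework and Learning Dynamics

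The population state $x\in\mathbb X$ lists the shares of agents using each of $n$ strategies, and $p\in\mathbb R^n$ lists the payoffs. The best response set and the payoff gap are

$$\mathfrak B(p):=\arg\max_{x\in\mathbb X}p'x,\qquad \Gamma(x,p):=\max_ip_i-p'x .$$

The gap is nonnegative, and it vanishes exactly when $x\in\mathfrak B(p)$.

### A. Learning Rules

A rule is a locally Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$ of switching rates. It induces the vector field

$$\mathcal V_i(x,p):=\sum_{j=1}^n\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big).$$

The rule is **well-behaved** if $p'\mathcal V>0$ wherever $\Gamma>0$, and $\mathcal V=0$ wherever $\Gamma=0$. This is the conjunction of positive correlation and Nash stationarity.

**Example 1.** The Brown–von Neumann–Nash (BNN) rule is $\mathcal T_{ij}=[p_j-p'x]_+$. Write $\mathcal V_B$ for its vector field, and set

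$$S_B:=\tfrac12\sum_i[p_i-p'x]_+^2,\qquad \Lambda:=\sum_i[p_i-p'x]_+ .$$

The function $S_B$ is the usual storage function of this rule [3]. For $p\in\mathbb{TX}$, direct computation gives

$$\nabla_pS_B=\mathcal V_B,\qquad \nabla_xS_B=-\Lambda p,\qquad p'\mathcal V_B=2S_B. \tag{1}$$

Both $S_B$ and $\Lambda$ are positive exactly where $\Gamma>0$.

### B. Evolutionary Differential Inclusion

As in [1], we allow a well-behaved rule to be mixed with best response:

$$\dot x\in\alpha\big(\mathfrak B(p)-x\big)+\beta\,\mathcal V(x,p),\qquad \alpha,\beta\ge0,\quad\alpha+\beta>0. \tag{EDIM}$$

Along solutions, $p'\dot x=\rho(x,p)$ almost everywhere, where $\rho:=\alpha\Gamma+\beta p'\mathcal V$. The function $\rho$ is continuous and nonnegative, and it has the same zeros as $\Gamma$.

## III. Payoff Mechanisms and Nash Equilibria

Let $\mathscr X$ be the set of Lipschitz maps $\mathbf x:\mathbb R\to\mathbb X$, which we call inputs. A payoff mechanism is a causal, time-invariant map $\mathfrak P$ that assigns an output $\mathbf p=\mathfrak P[\mathbf x]:\mathbb R\to\mathbb R^n$ to each input.

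### A. Fading Memory and Solutions

**Assumption 1.** Every mechanism in this paper has the following properties, where $\mathbf p$ and $\tilde{\mathbf p}$ are the outputs for $\mathbf x$ and $\tilde{\mathbf x}$.

1. There is a finite measure $m$ on $[0,\infty)$ such that
$$\|p(t)-\tilde p(t)\|\le\int\|x(t-r)-\tilde x(t-r)\|\,m(dr).$$
2. For each $L$ there is $C_L$ such that, whenever two $L$-Lipschitz inputs coincide on an interval $I$,
$$\int_I\big(\|p-\tilde p\|+\|\dot p-\dot{\tilde p}\|\big)\,dt\le C_L .$$
3. Smooth periodic inputs have $C^1$ outputs.

By the first property and time invariance, outputs are uniformly bounded, and an $L$-Lipschitz input has an $Lm([0,\infty))$-Lipschitz output. A constant input $x$ has a constant output $\mathcal F_{\mathfrak P}(x)$. The Lipschitz map $\mathcal F_{\mathfrak P}$ is the **stationary game**, and its Nash equilibria form the set

$$\mathbb{NE}(\mathcal F_{\mathfrak P}):=\{x\in\mathbb X\mid\Gamma(x,\mathcal F_{\mathfrak P}(x))=0\}.$$

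Assumption 1 holds for $C^1$ games followed by delays or by stable proper rational filters, and for sums of these. It also holds for incrementally exponentially input-to-state stable models $\dot q=\mathcal G(q,x)$, $p=\mathcal H(q,x)$ in which $\mathcal G$ and $D\mathcal H$ are Lipschitz.

A **closed-loop solution** is an $\mathbf x\in\mathscr X$, arbitrary for $t\le0$, that satisfies (EDIM) for almost all $t\ge0$ with $\mathbf p=\mathfrak P[\mathbf x]+\mathbf d$. Here $\mathbf d$ is any Lipschitz transient with $\mathbf d,\dot{\mathbf d}\in L^1(0,\infty)$. The transient accounts for initial states that are not generated by a past input, as may be the case for the zero state used in [1].

### B. Side Rewards

**Definition 1.** For $c\ge0$, the mechanism $\mathfrak P^c$ has the $2n$ strategies $(i,\iota)$, with $1\le i\le n$ and $\iota\in\{0,1\}$. The payoff of $(i,\iota)$ is

$$\mathfrak P[\mathbf y]_i+c\,\iota,\qquad\text{where } y_i:=x_{(i,0)}+x_{(i,1)} .$$

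Each agent thus chooses an original strategy and, separately, whether to collect a reward $c$. The second decision affects no other payoff. When $c>0$, declining the reward is strictly dominated.

## IV. Passivity Concepts

### A. Strict $\delta$-passivity

**Definition 2.** An (EDIM) is **strictly $\delta$-passive** if there is a continuous $\sigma\ge0$, with the same zeros as $\Gamma$, such that

$$\inf_{T>0}\int_0^T\big(\dot x'\dot p-\sigma(x,p)\big)dt>-\infty \tag{2}$$

for every Lipschitz $\mathbf p$ and every resulting Lipschitz solution $\mathbf x$. It is **$\delta$-passive** if (2) holds with $\sigma=0$. We apply both terms to a rule by taking $(\alpha,\beta)=(0,1)$.

The Smith and BNN rules are strictly $\delta$-passive [3], [5]. So is pure best response, for which $\dot\Gamma=\dot x'\dot p-\Gamma$ when $\alpha=1$.

### B. A One-Parameter Family of Dissipativity Properties

To each $\theta\in[0,\infty]$ we associate the weights $(a,b)=(1,\theta)$ if $\theta<\infty$, and $(a,b)=(0,1)$ if $\theta=\infty$.

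**Definition 3.** A mechanism $\mathfrak P$ is **$\theta$-CCW** if, for every input,

$$\sup_{T>0}\int_0^T\dot x'(ap+b\dot p)\,dt<\infty. \tag{3}$$

The set of all such $\theta$ is denoted by $\Theta(\mathfrak P)$.

For $\theta=\infty$ this is $\delta$-antipassivity. For $\theta=0$, integration by parts gives the CCW inequality of [1], except that we let the bound depend on the input. For $0<\theta<\infty$, it says that the bounded signal $u:=p+\theta\dot p$ satisfies the $\theta=0$ inequality. In that case $p$ is obtained from a CCW map by the first-order modification $\theta\dot p=u-p$.

Adding a constant vector to the payoffs changes the integral in (3) by a bounded amount, so it does not change $\Theta$. For the same reason, and because every input of $\mathfrak P$ is the marginal of an input of $\mathfrak P^c$, we have $\Theta(\mathfrak P^c)=\Theta(\mathfrak P)$.

### C. Testing on Loops

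For a $T$-periodic input $\mathbf y$ with output $\mathbf p$, define

$$J(\mathbf y)=\big(A(\mathbf y),B(\mathbf y)\big):=\Big(\int_0^T\dot y'p\,dt,\ \int_0^T\dot y'\dot p\,dt\Big).$$

We write $J>0$ when both entries are positive. A **loop** is a smooth periodic input with values in $\mathbb X^\circ$. It is **embedded** if it is injective on $[0,T)$ and $\dot y$ never vanishes.

We will use the following continuity property. Suppose that $T$-periodic inputs $\mathbf y^k$ have a common Lipschitz constant, that $\mathbf y^k\to\mathbf y$ uniformly, and that $\dot{\mathbf y}^k\to\dot{\mathbf y}$ in $L^2(0,T)$. Then $J(\mathbf y^k)\to J(\mathbf y)$. Indeed, the outputs converge uniformly and have uniformly bounded derivatives, so these derivatives converge weakly in $L^2$.

**Lemma 1.** $\mathfrak P$ is $\theta$-CCW if and only if $aA(\mathbf y)+bB(\mathbf y)\le0$ for every loop $\mathbf y$.

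**Proof:** A loop that violates the inequality makes the integral in (3) unbounded.

Conversely, suppose that the inequality holds for loops. Mollifying and shrinking toward the barycenter extends it to all periodic inputs, by continuity of $J$. Given an $L$-Lipschitz input $\mathbf x$ and $T>0$, let $\mathbf y$ be the $(T+1)$-periodic input that equals $\mathbf x$ on $[0,T]$ and is affine on $[T,T+1]$. Its Lipschitz constant is at most $\max\{L,2\}$. By Assumption 1.2 and the bounds on outputs and their derivatives, the integral in (3) differs from $aA(\mathbf y)+bB(\mathbf y)\le0$ by an amount bounded independently of $T$. $\square$

**Lemma 2.**

a) Suppose that, for every $\theta\in[0,\infty]$, a set $Z\subset\mathbb R^2$ contains a point $(A,B)$ with $aA+bB>0$. Then some nonnegative combination of two points of $Z$ has both entries positive.

b) Suppose that $\lambda_1J(\mathbf y^1)+\lambda_2J(\mathbf y^2)>0$ for two loops and some $\lambda_1,\lambda_2\ge0$. Then $J(\mathbf y)>0$ for some loop $\mathbf y$ in the convex hull of their ranges.

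**Proof:** a) Otherwise, by Carathéodory's theorem, the convex cone generated by $Z$ misses the open positive quadrant. A separating line gives a nonzero pair $(a,b)\ge0$ with $aA+bB\le0$ on $Z$, which is a contradiction.

b) Form a periodic input from $\lceil k\lambda_1\rceil$ periods of $\mathbf y^1$ and $\lceil k\lambda_2\rceil$ periods of $\mathbf y^2$, joined by two affine pieces of unit duration. Its Lipschitz constant is bounded independently of $k$. By Assumption 1.2, its value of $J$ is $k\big(\lambda_1J(\mathbf y^1)+\lambda_2J(\mathbf y^2)\big)+O(1)$. Fix $k$ large and mollify. $\square$

## V. Main Results

**Definition 4.** A mechanism $\mathfrak P$ **guarantees learning** if, for every strictly $\delta$-passive (EDIM), every closed-loop solution satisfies $\Gamma(x(t),p(t))\to0$ and, when $\alpha=0$, also $\operatorname{dist}\big(x(t),\mathbb{NE}(\mathcal F_{\mathfrak P})\big)\to0$.

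The mechanism **traps** if some well-behaved, strictly $\delta$-passive rule has a stable limit cycle disjoint from $\mathbb{NE}(\mathcal F_{\mathfrak P})$.

By a stable limit cycle we mean a nonconstant periodic closed-loop solution $\mathbf y$, with $\mathbf d=0$, for which there is a constant $C$ with the following property. Let $\varepsilon$ be small, and suppose that a closed-loop solution satisfies $\sup\|d\|\le\varepsilon$ and $\sup_{t\le0}\|x(t)-y(t+t_0)\|\le\varepsilon$ for some $t_0$. Then there is $t_1$ such that $\|x(t)-y(t+t_1)\|\le C\varepsilon\exp(-t)$ for all $t\ge0$.

### A. Sufficiency

**Lemma 3.** If $\theta\in\Theta(\mathfrak P)$, then $\mathfrak P$ guarantees learning. When $\theta<\infty$, the same conclusions hold for every $\delta$-passive (EDIM).

**Proof:** The transient contributes a bounded amount to (3). Combining (2), (3) and $p'\dot x=\rho$ gives

$$\int_0^\infty(a\rho+b\sigma)\,dt<\infty,$$

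where $\sigma=0$ is allowed if $a>0$. The trajectory $(\mathbf x,\mathbf p)$ is bounded and Lipschitz, so the integrand is uniformly continuous and tends to zero by Barbălat's lemma [15]. Since $a\rho+b\sigma$ has the same zeros as $\Gamma$, compactness gives $\Gamma(x(t),p(t))\to0$.

If $\alpha=0$, it follows that $\dot x=\beta\mathcal V(x,p)\to0$. Compare $\mathbf x$ with the constant input $x(t)$ in Assumption 1.1. Dominated convergence and $d(t)\to0$ give $p(t)-\mathcal F_{\mathfrak P}(x(t))\to0$. Hence every accumulation point of $x(t)$ is a Nash equilibrium. $\square$

### B. Realizing a Loop by a Learning Rule

**Lemma 4.** Let $e\in\mathbb R^n$ satisfy $\Pi e\ne0$. Let $\mathbf y$ be an embedded loop with $J(\mathbf y)>0$ on which $e'y$ is constant. Then $\mathfrak P+ce$ traps for all sufficiently large $c$, and the limit cycle is within $O(1/c)$ of $\mathbf y$.

The hypothesis gives $\dot y'p>0$ and $\dot y'\dot p>0$ only on average. In the proof, small motions along $e$ absorb the fluctuations of the first product, and the storage function of the rule absorbs those of the second.

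**Proof:** The rule will depend on $p$ only through $\Pi p$. After projecting and rescaling $c$, we may therefore assume that all payoffs lie in $\mathbb{TX}$ and that $e\in\mathbb{TX}$ is a unit vector. Call $(x,p)$ *regular* for a $C^1$ function $S$ if, at that point,

$$S>0,\qquad p'\nabla_pS>0,\qquad (\nabla_xS)'\nabla_pS<0 .$$

We construct an $S$ for which every point with $\Gamma>0$ is regular, and then take $\mathcal V=\nabla_pS$. Until $c$ is fixed in Step 4, the constants in $O(1)$ and $O(1/c)$ are independent of $t$ and $c$.

*Step 1: The orbit.* Let $T$ be the period of $\mathbf y$, and put $\mathbf u:=\mathfrak P[\mathbf y]$ and $\bar A:=A(\mathbf y)/T$. The continuous function $\bar A-u'\dot y$ has mean zero. Hence there is a smooth $T$-periodic $h$ with $|\dot h+u'\dot y-\bar A|<\bar A/2$. Define

$$y_c:=y+c^{-1}he,\qquad \mathbf u_c:=\mathfrak P[\mathbf y_c],\qquad p_c:=ce+u_c .$$

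For large $c$, $\mathbf y_c$ is a loop. By Assumption 1, $u_c$ is $C^1$, $u_c=u+O(1/c)$ and $\dot p_c=O(1)$. Using $e'\dot y=0$ and the continuity of $J$, we obtain

$$p_c'\dot y_c=\dot h+u'\dot y+O(1/c)\in[\bar A/4,\,2\bar A],\qquad \lambda:=\frac1T\int_0^T\dot y_c'\dot p_c\,dt\ \xrightarrow[c\to\infty]{}\ \frac{B(\mathbf y)}T>0. \tag{4}$$

We call the curve $(y_c,p_c)$ the orbit.

Let $U\subset\mathbb X^\circ$ be a tubular neighborhood of the range of $\mathbf y$. Let $\psi:U\to\mathbb R/T\mathbb Z$ be the smooth map for which $y(\psi(x))$ is the point of the loop nearest to $x$. Its level sets are normal discs, so $\nabla\psi(x)$ is parallel to $\dot y(\psi(x))$. Since $e$ is normal to the loop, for large $c$ we have

$$\psi(y_c(t))=t,\qquad \nabla\psi(y_c(t))'\dot y_c(t)=1. \tag{5}$$

*Step 2: A storage function with prescribed values on the orbit.* Put $s_B(t):=c^{-1}S_B(y_c(t),p_c(t))$. On the orbit, $\mathcal V_B$ and $\Lambda$ are $O(c)$. Thus (1) and (4) give

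$$\dot s_B=c^{-1}\big(\mathcal V_B'\dot p_c-\Lambda\,p_c'\dot y_c\big)=O(1).$$

Define the $T$-periodic $C^1$ functions

$$s(t):=s_B(0)+\int_0^t(\dot y_c'\dot p_c-\lambda),\qquad g:=s-s_B .$$

We have $g(0)=0$ and $\dot g=O(1)$, so $g=O(1)$.

Choose a smooth function $k(x,q)$, independent of $c$, that has compact support in $U\times(\mathbb{TX}\setminus\{0\})$ and equals one near the curve $(y(t),e)$. With $q:=p/c$, define

$$S_0(x,p):=c^{-1}S_B(x,p)+k(x,q)\,g(\psi(x)).$$

For large $c$, $S_0=s$ on the orbit. The first term equals $cS_B(x,q)$, so for $(x,q)$ in the support of $k$,

$$S_0=cS_B(x,q)+O(1),\qquad \nabla_pS_0=\mathcal V_B(x,q)+O(1/c),\qquad \nabla_xS_0=-c\Lambda(x,q)q+O(1).$$

On that support $x$ is interior and $q\ne0$, so $S_B(x,q)$ and $\Lambda(x,q)$ are bounded away from zero. By (1), these points are regular for $S_0$ when $c$ is large, and they satisfy

$$(\nabla_xS_0)'\nabla_pS_0\le-c_1c \tag{6}$$

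with $c_1>0$ independent of $c$. Elsewhere $S_0=c^{-1}S_B$, for which every point with $\Gamma>0$ is regular.

*Step 3: A local storage function that makes the orbit attracting.* For $x\in U$, put

$$z(x):=x-y_c(\psi(x)),\qquad N(x):=\nabla\psi(x)'\dot y_c(\psi(x)).$$

Then $\nabla\psi'z=0$, and (5) gives $N=1+O(\|z\|)$. Near the range of $\mathbf y_c$, define

$$\mathcal V_*(x):=\frac{\dot y_c(\psi(x))}{N(x)}-Kz(x).$$

Along $\dot x=\mathcal V_*(x)$ we have $\dot\psi=1$ and $\dot z=(N^{-1}-1)\dot y_c-Kz$. We take $K$ so large that, whenever $\|z(x(0))\|$ is small,

$$\psi(x(t))=\psi(x(0))+t,\qquad \|z(x(t))\|\le\exp(-t)\,\|z(x(0))\|,\qquad t\ge0. \tag{7}$$

Now define the $C^1$ function

$$S_1(x,p):=s(\psi(x))+\mathcal V_*(x)'\big(p-p_c(\psi(x))\big).$$

Its gradient in $p$ is $\mathcal V_*$. On the orbit,

$$S_1=s=S_0,\qquad \nabla_pS_1=\dot y_c,\qquad \nabla_xS_1=(\dot s-\dot y_c'\dot p_c)\nabla\psi=-\lambda\nabla\psi .$$

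*Step 4: Gluing.* On the orbit, write $v_0:=\nabla_pS_0$ and $\xi_0:=\nabla_xS_0$. We have $v_0=O(1)$. Differentiating $S_0=s$ along the orbit gives $\xi_0'\dot y_c=\dot s-v_0'\dot p_c=O(1)$. For $\chi\in[0,1]$, consider the interpolated gradients

$$v_\chi:=(1-\chi)v_0+\chi\dot y_c,\qquad \xi_\chi:=(1-\chi)\xi_0-\chi\lambda\nabla\psi .$$

By (4)–(6) and the regularity established in Step 2,

$$p_c'v_\chi>0,\qquad \xi_\chi'v_\chi\le-c_1c(1-\chi)^2+c_2\chi(1-\chi)-\lambda\chi^2, \tag{8}$$

with $c_2$ independent of $c$. The last expression is negative on $[0,1]$ once $4c_1c\lambda>c_2^2$. Fix any $c$ large enough for this and for the preceding steps.

Let

$$r(x,p):=\big(\|z(x)\|^2+\|p-p_c(\psi(x))\|^2\big)^{1/2}.$$

This is the distance from $(x,p)$ to the point of the orbit with phase $\psi(x)$. Near the orbit there is therefore a constant $c_3$ such that $|S_1-S_0|\le c_3r$, and $\|\nabla r\|\le c_3$ where $r>0$.

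We use a logarithmic cutoff, a standard device for open differential inequalities [14]. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, with slope at most $2$ in absolute value, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $R,\eta>0$, set $\chi(r):=\chi_0(\eta\log(R/r))$ and $\chi(0):=1$. Then $\chi=0$ for $r\ge R$, $\chi=1$ for $r\le r_0:=R\exp(-1/\eta)$, and $|r\,d\chi/dr|\le2\eta$. Define

$$S:=S_0+\chi(r)(S_1-S_0)$$

where $r\le R$, and $S:=S_0$ elsewhere. Then $S$ is $C^1$, and on $\{r\le R\}$,

$$\big\|\nabla S-(1-\chi)\nabla S_0-\chi\nabla S_1\big\|\le2c_3^2\eta .$$

The inequalities $s>0$, $p_c'v_\chi>0$ and $\xi_\chi'v_\chi<0$ hold on the compact set of all $(t,\chi)$. Since $\nabla S_0$ and $\nabla S_1$ are continuous, every point with $r\le R$ is regular for $S$ when $R$ and $\eta$ are small enough.

Thus every point with $\Gamma>0$ is regular for $S$. Moreover, $S=c^{-1}S_B$ outside a compact set $\mathbb K\subset\mathbb X^\circ\times(\mathbb{TX}\setminus\{0\})$, and $\mathbb K$ contains no zero of $\Gamma$.

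*Step 5: The rule.* Let $\mathcal V:=\nabla_pS$. The field $\nabla_pS_0$ is locally Lipschitz, and on $\{r\le R\}$,

$$\mathcal V=(1-\chi)\nabla_pS_0+\chi\mathcal V_*+\frac{d\chi}{dr}\,(S_1-S_0)\,\frac{p-p_c(\psi)}r .$$

The last term vanishes for $r\le r_0$, so $\mathcal V$ is locally Lipschitz. The difference $W:=\mathcal V-c^{-1}\mathcal V_B$ takes values in $\mathbb{TX}$ and is supported in $\mathbb K$. Let $x_{\min}>0$ be a lower bound for the entries of $x$ on $\mathbb K$. Then

$$\mathcal T_{ij}:=c^{-1}[p_j-p'x]_++W_j+\|W\|\,x_j/x_{\min}$$

is nonnegative and locally Lipschitz. The vector field it induces is $c^{-1}\mathcal V_B+W=\mathcal V$.

This rule is well-behaved, since $p'\mathcal V>0$ where $\Gamma>0$ and $\mathcal V=0$ elsewhere. The function $\sigma:=-(\nabla_xS)'\mathcal V$ is continuous and nonnegative, with the same zeros as $\Gamma$. For every Lipschitz payoff trajectory, solutions satisfy $\dot S=\dot x'\dot p-\sigma$ almost everywhere. As $S\ge0$, the rule is strictly $\delta$-passive.

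*Step 6: Stability.* Where $r<r_0$ we have $\mathcal V(x,p)=\mathcal V_*(x)$. In particular, $\mathbf y_c$ is a closed-loop solution.

Take a past within $\varepsilon$ of $y_c(\cdot+t_0)$ and a transient bounded by $\varepsilon$. Put $t_1:=\psi(x(0))=t_0+O(\varepsilon)$, and continue the past by the flow of $\mathcal V_*$. By (7), the resulting input is within $O(\varepsilon)$ of $y_c(\cdot+t_1)$ on all of $\mathbb R$. By Assumption 1.1, its payoff is within $O(\varepsilon)$ of $p_c(\cdot+t_1)$. For small $\varepsilon$ we thus have $r<r_0$ for all $t\ge0$, so the continuation is a closed-loop solution.

It is the only one, by Assumption 1.1, the Lipschitz property of $\mathcal V$ and Gronwall's inequality. The required decay is (7). Finally, $y_c$ is interior and $\mathcal F_{\mathfrak P}(y_c)+ce$ is a nonzero vector of $\mathbb{TX}$ for large $c$. The cycle therefore contains no Nash equilibrium. $\square$

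### C. The Characterization

**Theorem 1.** Let $\mathfrak P$ satisfy Assumption 1.

a) If $\mathfrak P$ is $\theta$-CCW for some $\theta\in[0,\infty]$, then $\mathfrak P$ and all the mechanisms $\mathfrak P^c$, $c\ge0$, guarantee learning.

b) Otherwise, $\mathfrak P^c$ traps for every sufficiently large $c$. At every time on the limit cycle, a share $\tfrac12+O(1/c)$ of the agents uses strictly dominated strategies.

In particular, $\mathfrak P^c$ guarantees learning for every $c\ge0$ if and only if $\Theta(\mathfrak P)\ne\emptyset$.

**Proof:** Each $\mathfrak P^c$ satisfies Assumption 1 and has $\Theta(\mathfrak P^c)=\Theta(\mathfrak P)$. Part a) thus follows from Lemma 3.

For b), Lemmas 1 and 2 give a $T$-periodic loop $\mathbf y$ with $J(\mathbf y)>0$. We lift it to an embedded loop for $\mathfrak P^0$.

Shift time so that the first entry $y_1$ is minimal at $t=0$. Let $v:=(1,-1,0,\dots,0)'$, and add to $y$ a small positive multiple of $(1-\cos(2\pi t/T))v$. This preserves $J>0$, and it makes the minimum of $y_1$ unique and nondegenerate. Hence there is $t_*\in(0,T/2)$ such that $\dot y_1(\pm t_*)\ne0$ and

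$$y_1(t)<y_1(\tilde t)\ \text{ and }\ y_1(-t)<y_1(-\tilde t)\qquad\text{whenever } 0\le t\le t_*,\ \ t<\tilde t\le T/2. \tag{9}$$

Choose a smooth, odd, $T$-periodic function $\ell$ with $\dot\ell>0$ on $(-t_*,t_*)$ and $\dot\ell<0$ on $(t_*,T-t_*)$. The planar curve $(y_1,\ell)$ has nonzero velocity everywhere.

This curve is also injective modulo $T$. The function $\ell$ is positive on $(0,T/2)$ and negative on $(-T/2,0)$. Two distinct phases with the same value of $\ell$ can therefore be taken both in $[0,T/2]$ or both in $[-T/2,0]$. The one nearer to zero lies in $(-t_*,t_*)$, so their values of $y_1$ differ by (9).

For small $\varepsilon>0$, the formulas

$$x_{(i,1)}:=\tfrac12y_i+\varepsilon\ell v_i,\qquad x_{(i,0)}:=\tfrac12y_i-\varepsilon\ell v_i$$

thus define an embedded loop with marginal $\mathbf y$. Its value of $J$ under $\mathfrak P^0$ is $J(\mathbf y)>0$. Let $e$ be the indicator vector of the strategies $(i,1)$. Then $e'x=\tfrac12$ on this loop, and $\mathfrak P^c=\mathfrak P^0+ce$. Lemma 4 completes the proof. $\square$

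### D. Linear Mechanisms and First-Order Modifications

Suppose now that $\mathfrak P$ is a $C^1$ game $\mathcal F$ followed by a stable, proper, real rational $n\times n$ transfer matrix $H(s)$. Consider the inequality

$$\operatorname{Im}\big[(a+jb\omega)\,\zeta'H(j\omega)D\mathcal F(x)\zeta\big]\le0\qquad\text{for all } x\in\mathbb X^\circ,\ \omega>0,\ \zeta\in\mathbb{TX}+j\,\mathbb{TX}. \tag{P}$$

The factor $a+jb\omega$ is Popov's multiplier [15]. At $\theta=0$, (P) is a negative imaginary condition [16]. At $\theta=\infty$, it is a positive real condition on $-HD\mathcal F$.

**Lemma 5.**

a) If $\theta\in\Theta(\mathfrak P)$, then (P) holds. The converse is true when $\mathcal F$ is affine.

b) Suppose that (P) fails for every $\theta$. If $n\ge7$, or if $\mathcal F$ is affine and $n\ge6$, then $\mathfrak P+\bar p$ traps for some constant vector $\bar p$.

**Proof:** a) The loop $y=x+\varepsilon\operatorname{Re}(\zeta\exp(j\omega t))$ has the output

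$$\text{const}+\varepsilon\operatorname{Re}\big(H(j\omega)D\mathcal F(x)\zeta\exp(j\omega t)\big)+o(\varepsilon),$$

uniformly in $t$. Write $w:=\zeta'H(j\omega)D\mathcal F(x)\zeta$. Using $B=-\int\ddot y'p\,dt$, we find

$$J(\mathbf y)=\pi\varepsilon^2(\operatorname{Im}w,\ \omega\operatorname{Re}w)+o(\varepsilon^2). \tag{10}$$

Lemma 1 then gives (P). If $\mathcal F$ is affine, Parseval's identity expresses $J$ of any loop as a sum of nonnegative multiples of the vectors $(\operatorname{Im}w,\omega\operatorname{Re}w)$, one for each harmonic. Lemma 1 gives the converse.

b) Apply Lemma 2a to the vectors $(\operatorname{Im}w,\omega\operatorname{Re}w)$. By (10), we obtain two small elliptical loops to which Lemma 2b applies. The resulting loop has $J>0$ and lies in an affine space of dimension at most five. If $\mathcal F$ is affine, the ellipses can be given the same center, and the dimension is at most four.

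In either case this dimension is less than $n-1$, so the loop lies in a slice $\{x\in\mathbb X^\circ\mid e'x=\text{const}\}$ with $0\ne e\in\mathbb{TX}$. The slice has dimension $n-2\ge3$, so embedded loops are $C^1$-dense among its loops [17, Ch. 2]. Perturb the loop to an embedded one, keeping $J>0$, and apply Lemma 4. $\square$

For linear mechanisms, this removes the need for additional strategies.

**Corollary 1.** Let $n\ge6$, and let $\mathfrak P$ be linear with a stable, proper, real rational transfer matrix $H$. Then $\mathfrak P+\bar p$ guarantees learning for every $\bar p\in\mathbb R^n$ if and only if (P), with $D\mathcal F=I$, holds for some $\theta\in[0,\infty]$.

**Proof:** Combine Lemmas 3 and 5. $\square$

Up to a positive factor, a first-order modification in [1] with positive static gain has the form

$$H(s)=\frac{1+\kappa s}{1+\tau s}\,I,\qquad\tau>0. \tag{11}$$

It represents smoothing when $\kappa=0$, partial smoothing when $0<\kappa<\tau$, anticipation when $\kappa>\tau$, and a Padé approximation of a delay when $\kappa=-\tau$.

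**Corollary 2.** Let $\mathfrak P$ be a $C^1$ game $\mathcal F$ followed by (11), with $\kappa\ne\tau$.

a) Suppose that $\mathcal F$ has a potential $f$, that is, $\nabla f=\Pi\mathcal F$. Then $\Theta(\mathfrak P)\ne\emptyset$ if and only if at least one of the following holds:

- $\kappa=0$;
- $\kappa>0$ and $f$ is concave;
- $\kappa<\tau$ and $f$ is convex.

If $\kappa=0$ and $f$ is neither concave nor convex, then $\Theta(\mathfrak P)=\{\tau\}$.

b) Suppose that $\mathcal F$ has no potential. Then $\Theta(\mathfrak P)\ne\emptyset$ requires $\kappa>0$ and

$$|\kappa-\tau|\,\big|\operatorname{Im}\zeta'D\mathcal F(x)\zeta\big|\le-2\sqrt{\kappa\tau}\,\operatorname{Re}\zeta'D\mathcal F(x)\zeta \tag{12}$$

for all $x$ and $\zeta$ as in (P). These conditions are sufficient when $\mathcal F$ is affine.

If the relevant condition in a) or b) fails and $n\ge7$, then $\mathfrak P+\bar p$ traps for some constant $\bar p$.

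**Proof:** The scalar factor of $H(j\omega)$ is a positive multiple of $1+\kappa\tau\omega^2+j\omega(\kappa-\tau)$.

a) Here $\zeta'D\mathcal F\zeta$ is real, and (P) reads

$$\big(\zeta'D\mathcal F\zeta\big)\big(a(\kappa-\tau)+b+b\kappa\tau\omega^2\big)\le0 .$$

If $f$ is not concave, this forces $b\kappa\le0$ and $a(\kappa-\tau)+b\le0$. If $f$ is not convex, it forces the two reverse inequalities. There are three cases.

- If $\kappa>0$ and $f$ is not concave, then $b=0$ and $\kappa<\tau$. The reverse inequalities fail, so $f$ is convex.
- If $\kappa<0$ and $f$ is not convex, then $b=0$ and $a(\kappa-\tau)\ge0$, which is impossible.
- If $\kappa=0$ and $f$ is neither concave nor convex, then $b=a\tau$.

This proves necessity. For sufficiency, take a loop $\mathbf y$ and put $u:=\mathcal F(y)$, so that $\int_0^T\dot y'u\,dt=0$. Since $p+\tau\dot p=u+\kappa\dot u$,

$$A+\tau B=\kappa\int_0^T\dot y'D\mathcal F(y)\dot y\,dt .$$

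Thus $\tau\in\Theta(\mathfrak P)$ if $\kappa=0$, if $\kappa>0$ and $f$ is concave, or if $\kappa<0$ and $f$ is convex. These are the cases of [1, Theorem 1].

It remains to treat convex $f$ with $0<\kappa<\tau$. We use a convexity inequality in the spirit of the Bregman storage functions of [9]. Write $p=\frac\kappa\tau u+(1-\frac\kappa\tau)\bar u$, where $\tau\dot{\bar u}=u-\bar u$. For each $r\ge0$, periodicity and convexity give

$$\int_0^Ty(t)'\big(u(t)-u(t-r)\big)dt=\int_0^Tu(t)'\big(y(t)-y(t+r)\big)dt\ge\int_0^T\big(f(y(t))-f(y(t+r))\big)dt=0 .$$

Since $\bar u$ is an average of the signals $u(\cdot-r)$, we get

$$\int_0^T\dot y'\bar u\,dt=-\frac1\tau\int_0^Ty'(u-\bar u)\,dt\le0 .$$

Hence $A\le0$, and $0\in\Theta(\mathfrak P)$.

b) Replacing $\zeta$ by its conjugate changes the sign of $\operatorname{Im}\zeta'D\mathcal F\zeta$. If (P) holds with $a>0$, letting $\omega\to0$ therefore shows that $D\mathcal F$ is symmetric on $\mathbb{TX}$, so $\mathcal F$ has a potential. Thus $a=0$, and (P) becomes

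$$(1+\kappa\tau\omega^2)\operatorname{Re}\zeta'D\mathcal F\zeta+\omega|\kappa-\tau|\,\big|\operatorname{Im}\zeta'D\mathcal F\zeta\big|\le0 .$$

The imaginary part is nonzero for some $x$ and $\zeta$. The inequality then fails for large $\omega$ if $\kappa=0$, and at $\omega^2=-1/(\kappa\tau)$ if $\kappa<0$. For $\kappa>0$ it is equivalent to (12), because the minimum of $(1+\kappa\tau\omega^2)/\omega$ is $2\sqrt{\kappa\tau}$. Sufficiency for affine $\mathcal F$ follows from Lemma 5a.

All the necessary conditions were derived from (P), so the final claim follows from Lemma 5b. $\square$

For instance, zero-sum rock–paper–scissors violates (12). It therefore fails the test of Theorem 1 under every modification (11) with $\kappa\ne\tau$, including anticipation.

**Remark 1.** Let two mechanisms act on the two marginals of a product strategy set, with their payoffs added. The integrals in (3) then add, and either marginal can be held constant. The set $\Theta$ of the combination is thus the intersection of the two individual sets. Consider two smoothed potential games whose potentials are neither concave nor convex. By Corollary 2a, their combination passes the test only if their time constants agree. This explains why a common time constant appears in [1, Corollary 1(ii)].

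**Remark 2.** The side reward cannot be removed from Theorem 1. Consider the memoryless game $\mathcal F(x)=(1+x_2,0,0)'$. Along closed-loop solutions, $\dot x_1\ge\rho/2-\|d\|\|\dot x\|$. Hence $\rho$ is integrable, and learning follows as in Lemma 3. On $\mathbb{TX}$, however, $D\mathcal F$ is neither symmetric nor negative semidefinite. So (P), with $H=I$, fails for every $\theta$.

## VI. Example

We compute how much measurement lag the dynamic toll in [1] tolerates. The three-route congestion game used there is

$$\mathcal F(x)=-\big(7+2(x_1+x_2),\ \ 5+5x_2+2(x_1+x_3),\ \ 7+2(x_2+x_3)\big)'.$$

Suppose that the toll on route 2 is obtained from $x_2$ through the filter $k/\big((1+\tau_1s)(1+\tau_2s)\big)$, with $k,\tau_1,\tau_2>0$. The constant $\tau_2$ models a lag in measuring traffic. The mechanism is linear up to a constant offset, so (P) determines $\Theta$.

For complex tangent vectors $\zeta$,

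$$-\zeta'D\mathcal F\zeta=2|\zeta_1|^2+|\zeta_2|^2+2|\zeta_3|^2\ge2|\zeta_2|^2,$$

with equality when $\zeta_1=\zeta_3$. Put $v:=\tau_1\tau_2\omega^2-1$ and $R:=(\tau_1+\tau_2)^2/(\tau_1\tau_2)$. Then (P) reduces to

$$2b\big(v^2+R(v+1)\big)\ge k\big(bv+a(\tau_1+\tau_2)\big),\qquad v>-1 .$$

If this holds for some $\theta$, then $b>0$, and it also holds for $(a,b)=(0,1)$. Minimizing $2(v+R+R/v)$ over $v>0$ and applying Theorem 1, we conclude that learning is guaranteed for all side rewards if and only if

$$k\le2R+4\sqrt R .$$

The values in [1] correspond to $k=\tau_1=100$. With them, the guarantee fails precisely when $\tau_2$ lies in an open interval with endpoints approximately $2.80$ and $3.57\times10^3$. For such lags and large side rewards, some well-behaved, strictly $\delta$-passive rule has a stable limit cycle.

## VII. Conclusions

For mechanisms with fading memory, the $\theta$-CCW conditions give the exact boundary of Nash equilibrium learning that is robust to the initial condition, to a side reward, and to the choice of a well-behaved, strictly $\delta$-passive rule. A guarantee for any other such mechanism must restrict the initial conditions or the rewards, or use more information about the rule. We have not determined the corresponding boundary for smaller rule classes, such as pairwise comparison rules.
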